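\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LF}{L^2_{\mathcal F}}

\begin{document}
\begin{frontmatter}
\title{A short proof for stochastic minimum-energy control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Gashi's solution to the stochastic minimum-energy
control problem: the Hamiltonian system is uniquely solvable for all end
states if and only if the control system is exactly controllable, and its
explicit solution then gives the unique optimal control. The coefficients are
bounded and deterministic, the control matrix in the diffusion has a bounded
right inverse, and the control weight is uniformly positive. The proof consists
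of one duality identity and one change of variables. It uses no controllability
Gramian and no auxiliary control problem, and it includes the solvability of
the Riccati equation.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Among all controls that steer a linear system between two given states, which
one has the least energy? For deterministic systems the answer goes back to
Kalman~\cite{kalman}. For systems with multiplicative noise the target is a
random variable, and the relevant notion is Peng's \emph{exact
controllability}~\cite{peng}. Gashi~\cite[Theorems 1 and 2]{gashi} showed that,
in the setting recalled in Section~\ref{sec:form}, exact controllability is
equivalent to the unique solvability of a forward-backward Hamiltonian system.
He expressed the solution of this system through a Riccati equation, and
obtained the minimum-energy control from it.

The two main difficulties are to show that the Riccati solution $P$ exists on
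the whole time interval, and that $P(0)$ is invertible. In~\cite{gashi} the
existence is quoted from linear-quadratic (LQ) theory. Invertibility is derived
from an auxiliary LQ problem and the Gramian criterion of Liu and
Peng~\cite{liu}, and optimality takes two further lemmas. Bi, Sun and
Xiong~\cite{bi} pass to a backward LQ problem with a Lagrange multiplier. They
quote the existence from Lim and Zhou~\cite{lim}, and identify the Riccati
solution with the Gramian of a second control system. This route is also taken
by Wang~\cite{wang} and, for mean-field systems, by An, Gao and Wang~\cite{an}.
Wang, Yang, Yong and Yu~\cite{wyyy} allow random coefficients and work with an
observability inequality. They describe the optimal control by an
infinite-dimensional minimization, rather than by Riccati formulas.

Here both difficulties are settled by a single identity. We write the
Hamiltonian system in the original coefficients, where a two-line calculation
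makes it triangular on any interval $[s,T]$ on which $P$ exists. It\^o's rule
then shows that $K'P(s)K$ is the energy of a certain control. Hence $P\geq0$,
which rules out blow-up. If $P(0)K=0$, that control vanishes, and duality shows
that $K$ cannot be steered to the origin unless $K=0$. No theorem of LQ theory
or controllability theory is needed.

The tools are classical. Duality with the adjoint equation is due to
Bismut~\cite{bismut}, and it underlies~\cite{wyyy}. The affine relation between
the state and the adjoint process appears in~\cite{yongfb,lim,gashi}, and the
continuation of a Riccati solution by a priori bounds goes back
to~\cite{kalman}. Our energy identity is a counterpart of the Gramian
identities in~\cite{bi,wang}. The contribution of this paper is the shorter
argument, and not the results themselves.

Section~\ref{sec:form} states the problem. Sections~\ref{sec:ham}
and~\ref{sec:min} prove the two theorems of~\cite{gashi}, with one implicit
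hypothesis made explicit (Remark~\ref{rem:R}) and one sign corrected
(Remark~\ref{rem:sign}). Section~\ref{sec:lq} adds a penalty on the state.

\section{Problem formulation}\label{sec:form}
Let $W$ be a scalar Brownian motion on a complete probability space, and let
$(\mathcal F_t)$ be its augmented natural filtration. We write $\LF$ for the
progressively measurable processes $f$ with $\E\int|f|^2dt<\infty$ on the time
interval in question, and $L^2_T$ for the square-integrable
$\mathcal F_T$-measurable random vectors in $\R^n$. A prime denotes
transposition, and matrices carry the operator norm. The argument $t$ is
usually omitted, and relations between coefficients hold for a.e.\ $t$.

The control system is
\begin{equation}\label{sys}
dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad t\in[0,T].
\end{equation}
The state $x$ takes values in $\R^n$, the control $u\in\LF$ takes values in
$\R^m$, and $A,B,C,D$ are bounded measurable deterministic matrix functions.
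Given $x(0)=x_0\in\R^n$ and $\xi\in L^2_T$, let $\mathcal U_\xi$ be the set of
controls for which $x(T)=\xi$ a.s.

\medskip\noindent
{\bf Minimum-energy control problem.} {\it For a bounded measurable
deterministic symmetric weight $R$, minimize over $u\in\mathcal U_\xi$ the cost}
\[
J(u)=\E\int_0^Tu'Ru\,dt .
\]

\begin{definition}
We say that \eqref{sys} is exactly controllable at time $T$ if $\mathcal U_\xi$
is nonempty for all $x_0\in\R^n$ and $\xi\in L^2_T$.
\end{definition}

We use the following assumptions.

\medskip\noindent
{\bf (A1)} Exact controllability at time $T$ holds for \eqref{sys}.

\smallskip\noindent
{\bf (A2)} $DM=[I,0]$ for some bounded measurable function $M$ whose values are
invertible $m\times m$ matrices.

\smallskip\noindent
{\bf (A3)} $R\geq\delta I$ for some constant $\delta>0$.

\begin{remark}\label{rem:R}\rm
In~\cite{gashi} the last condition is written as $R>0$. It has to be understood
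uniformly, since both theorems fail otherwise. Take $T=1$, $x_0=0$, $\xi=1$,
$R={\rm diag}(1,t^2)$ and $dx=u_2\,dt+u_1\,dW$. This system is exactly
controllable by martingale representation. The control $u_1=0$,
$u_2=\varepsilon^{-1}{\bf 1}_{[0,\varepsilon]}$ reaches $\xi$ at cost
$\varepsilon/3$, so the infimum is zero and is not attained. The Riccati
equation \eqref{ric} below becomes $\dot P=-t^{-2}$, which has no solution on
$[0,1]$.
\end{remark}

The results of~\cite{gashi} are stated in the coordinates $(z,v)$ of the
control, where $z$ has $n$ components and
\[
u=M\begin{bmatrix}z\\ v\end{bmatrix},\qquad BM=[G,F],\qquad
M'RM=\begin{bmatrix}H_1&H_2\\ H_2'&H_3\end{bmatrix}.
\]
As there, we identify a control with its coordinates, and put
\[
\bar B=G-FH_3^{-1}H_2',\qquad \bar H=H_1-H_2H_3^{-1}H_2'.
\]
Since $M'RM>0$, we have $H_3>0$ and $0<\bar H\leq H_1$. In particular, $\bar H$
is bounded.

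Besides Gronwall's inequality and the local theory of ordinary differential
equations~\cite[Section I.5]{hale}, we use three textbook facts. They hold on
any interval $[s,T]$; see~\cite[Chapters 1 and 7]{yz}.
\begin{itemize}
\item[(F1)] A linear stochastic differential equation with bounded
coefficients, inhomogeneous terms in $\LF$ and a deterministic initial value
has a unique solution, and this solution is in $\LF$.
\item[(F2)] For bounded $\mathcal B_1,\mathcal B_2$ and $\xi\in L^2_T$, the
backward equation $dp=(\mathcal B_1p+\mathcal B_2q)dt+q\,dW$, $p(T)=\xi$, has a
unique solution $p,q\in\LF$.
\item[(F3)] If $dy_i=f_i\,dt+g_i\,dW$ with $y_i,f_i,g_i\in\LF$ for $i=1,2$, then
\[
\E[y_1'y_2]\Big|_s^T=\E\int_s^T(f_1'y_2+y_1'f_2+g_1'g_2)\,dt .
\]
\end{itemize}
The last fact is It\^o's product rule. Its stochastic integral has mean zero by
the Burkholder--Davis--Gundy inequality, because $\E\sup_t|y_i|^2<\infty$.

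\section{Hamiltonian system of equations}\label{sec:ham}
The Hamiltonian system of~\cite{gashi} has the unknowns $X,Y,Z\in\LF$ and
$K\in\R^n$, and it reads
\begin{equation}\label{hamG}
\left\{\begin{aligned}
&dX=(AX+FH_3^{-1}F'Y+\bar BZ)\,dt+(CX+Z)\,dW,\\
&dY=-[A'Y+C'(\bar HZ-\bar B'Y)]\,dt+(\bar HZ-\bar B'Y)\,dW,\\
&X(0)=x_0,\qquad X(T)=\xi,\qquad Y(0)=K.
\end{aligned}\right.
\end{equation}
We first return to the original coefficients. For $Y,V\in\R^n$, let $(Z,v)$ be
the coordinates of $U=R^{-1}(B'Y+D'V)$. Multiplication by $M'R$ gives
$H_1Z+H_2v=G'Y+V$ and $H_2'Z+H_3v=F'Y$. Therefore
\begin{equation}\label{dict}
\begin{aligned}
v&=H_3^{-1}(F'Y-H_2'Z),&\qquad V&=\bar HZ-\bar B'Y,\\
BU&=FH_3^{-1}F'Y+\bar BZ,& DU&=Z.
\end{aligned}
\end{equation}
Put $Z=\bar H^{-1}(V+\bar B'Y)$ in the second line and compare the coefficients
of $Y$ and $V$:
\begin{equation}\label{coef}
\begin{gathered}
DR^{-1}D'=\bar H^{-1},\qquad BR^{-1}D'=\bar B\bar H^{-1},\\
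BR^{-1}B'=FH_3^{-1}F'+\bar B\bar H^{-1}\bar B'.
\end{gathered}
\end{equation}
Thus $\bar H$, $\bar H^{-1}$ and $\bar B$ are all bounded, and we may take
$V\in\LF$ as an unknown in place of $Z$. By \eqref{dict}, the differential
equations in \eqref{hamG} become
\begin{equation}\label{ham}
\left\{\begin{aligned}
dX&=(AX+BU)\,dt+(CX+DU)\,dW,\\
dY&=-(A'Y+C'V)\,dt+V\,dW,\\
U&=R^{-1}(B'Y+D'V).
\end{aligned}\right.
\end{equation}

For a symmetric matrix $P$ we abbreviate
\[
S=P+DR^{-1}D',\qquad L=(BR^{-1}D'-PC')S^{-1}.
\]
By \eqref{coef}, the Riccati equation of~\cite{gashi} is
\begin{equation}\label{ric}
\dot P=AP+PA'-BR^{-1}B'+LSL',\qquad P(T)=0 .
\end{equation}
Its solutions are understood to be symmetric and absolutely continuous, with
$S^{-1}$ bounded.

\begin{theorem}\label{thm:ham}
Assume (A2) and (A3). Then \eqref{ric} has a unique solution $P$ on $[0,T]$,
and $P\geq0$. The following statements are equivalent:
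\begin{itemize}
\item[(a)] for all $x_0\in\R^n$ and $\xi\in L^2_T$, the system \eqref{hamG} has
a unique solution $(X,Y,Z,K)$;
\item[(b)] the system \eqref{sys} is exactly controllable at time $T$;
\item[(c)] $P(0)>0$.
\end{itemize}
When they hold, $Z=\bar H^{-1}(V+\bar B'Y)$ and
\begin{gather}
X=p-PY,\qquad V=S^{-1}(q-Cp)-L'Y,\label{XV}\\
K=P(0)^{-1}\bigl\{\E[\mathcal P(T)\xi]-x_0\bigr\},\label{K}
\end{gather}
where $(p,q)$ and $\mathcal P$ are the solutions of the linear equations
\begin{align}
dp&=[(A-LC)p+Lq]\,dt+q\,dW,& p(T)&=\xi,\label{bsde}\\
d\mathcal P&=-\mathcal P(A-LC)\,dt-\mathcal PL\,dW,& \mathcal P(0)&=I.\label{calP}
\end{align}
\end{theorem}

\noindent{\bf Proof.} ({\it Duality}) Let $(X,Y,V)$ satisfy \eqref{ham} on
$[s,T]$, and let $x,u\in\LF$ satisfy \eqref{sys} there. The drift of $Y'x$ is
\[
-(A'Y+C'V)'x+Y'(Ax+Bu)+V'(Cx+Du)=U'Ru .
\]
By (F3),
\begin{equation}\label{dual}
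\E[Y'x]\Big|_s^T=\E\int_s^TU'Ru\,dt .
\end{equation}

({\it Change of variables}) Suppose that $P$ solves \eqref{ric} on some
interval $[s,T]$. For arbitrary $X,Y,V\in\LF$, with $U=R^{-1}(B'Y+D'V)$, define
\begin{equation}\label{pq}
p=X+PY,\qquad q=CX+DU+PV .
\end{equation}
Then $q-Cp=S(V+L'Y)$. So $(X,Y,V)\mapsto(p,Y,q)$ is a bijection of $(\LF)^3$,
with inverse \eqref{XV}. If $Y$ satisfies its equation in \eqref{ham}, then $X$
satisfies its equation if and only if $p$ has diffusion coefficient $q$ and
drift
\begin{align*}
&AX+BU+\dot PY-P(A'Y+C'V)\\
&\qquad=Ap+(\dot P-AP-PA'+BR^{-1}B')Y+LSV\\
&\qquad=Ap+LS(L'Y+V)=Ap+L(q-Cp).
\end{align*}
Also $p(T)=X(T)$. Hence \eqref{ham} with $X(T)=\xi$ is equivalent to a
triangular system: the backward equation \eqref{bsde}, followed by the linear
forward equation for $Y$ in which $V$ is given by \eqref{XV}. By (F2) and (F1),
\begin{equation}\label{wp}
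\begin{gathered}
\text{for all $\xi\in L^2_T$ and $K\in\R^n$, exactly one solution of
\eqref{ham}}\\
\text{on $[s,T]$ has $X(T)=\xi$ and $Y(s)=K$.}
\end{gathered}
\end{equation}
Write $X_K$ and $U_K$ for the state and control of this solution when $\xi=0$.
In that case $p=q=0$, so $X_K(s)=-P(s)K$. Taking $(x,u)=(X_K,U_K)$ in
\eqref{dual}, we get the energy identity
\begin{equation}\label{energy}
K'P(s)K=\E\int_s^TU_K'RU_K\,dt .
\end{equation}

({\it Solvability of \eqref{ric}}) Choose $\varepsilon>0$ with
$DR^{-1}D'=\bar H^{-1}\geq2\varepsilon I$. On the open set of symmetric
matrices $P>-\varepsilon I$ we have $S\geq\varepsilon I$. There the right-hand
side of \eqref{ric} is measurable in $t$, and locally bounded and locally
Lipschitz in $P$, uniformly in $t$. So \eqref{ric} has a unique maximal
solution in this set, running backward from $T$. It reaches $t=0$ unless it
leaves every compact subset. For each $s$ in its interval of existence,
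\eqref{energy} and $LSL'\geq0$ give
\[
0\leq P(s)\leq\int_s^T(BR^{-1}B'-AP-PA')\,dt .
\]
Thus $|P(s)|\leq\int_s^T(|BR^{-1}B'|+2|A||P|)\,dt$, and Gronwall's inequality
gives $0\leq P(s)\leq cI$ with $c$ independent of $s$. These inequalities
define a compact subset, so $P$ exists on $[0,T]$. From now on $s=0$.

({\it The equivalence}) If (a) holds, then $U$ steers $x_0$ to $\xi$, which
gives (b).

Assume (b), and let $P(0)K=0$. By \eqref{energy}, $U_K=0$. Choose a control $u$
that steers $x(0)=K$ to $x(T)=0$. Then \eqref{dual} reads
$-|K|^2=\E\int_0^TU_K'Ru\,dt=0$. Since $P(0)\geq0$, this proves (c).

Assume (c). By \eqref{wp} and \eqref{XV}, the solutions of \eqref{hamG}
correspond one-to-one to the vectors $K$ with $x_0=p(0)-P(0)K$. As $p(0)$ is
deterministic, there is exactly one such vector, and (a) follows. Finally,
$\mathcal Pp$ has zero drift by \eqref{bsde} and \eqref{calP}. Applying (F3) to
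each row of $\mathcal P$ gives $p(0)=\E[\mathcal P(T)\xi]$, and hence
\eqref{K}.\qed

\begin{remark}\label{rem:sign}\rm
In~\cite{gashi} the theorem is phrased in the equivalent unknowns $\bar X=-X$
and $\bar Z=-(CX+Z)$. The coefficients of $q$ and $p$ in \eqref{bsde} are
written there as
\[
\mathcal B_2=(\bar B-PC'\bar H)(I+P\bar H)^{-1},\qquad
\mathcal B_1=A-(\bar B-PC'\bar H)C+\mathcal B_2P\bar HC .
\]
By \eqref{coef}, $I+P\bar H=S\bar H$ and $\bar B-PC'\bar H=L(I+P\bar H)$. So
$\mathcal B_2=L$ and $\mathcal B_1=A-LC$. By \eqref{pq} and \eqref{dict},
$\bar Z=PV-q$ and $V=\bar H(C\bar X-\bar Z)-\bar B'Y$. Hence
\[
\bar X=PY-p,\qquad
\bar Z=(I+P\bar H)^{-1}\bigl[(P\bar HCP-P\bar B')Y-P\bar HCp-q\bigr].
\]
Together with \eqref{K}, these are the formulas of~\cite[Theorem 1]{gashi}, up
to a sign. The arXiv version prints $p$, $q$ and $K$ with the opposite sign,
which gives $\bar X(0)=x_0$ and $\bar X(T)=\xi$ in place of the required $-x_0$
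and $-\xi$.
\end{remark}

\section{Minimum-energy control}\label{sec:min}
Optimality follows from one more use of \eqref{dual}.

\begin{theorem}\label{thm:min}
Assume (A1)--(A3), let $x_0\in\R^n$ and $\xi\in L^2_T$, and let $(X,Y,Z,K)$
solve \eqref{hamG}. Then $U=R^{-1}(B'Y+D'V)$ is the unique minimizer of $J$ on
$\mathcal U_\xi$. Its coordinates are
\[
z^*=Z,\qquad v^*=H_3^{-1}(F'Y-H_2'Z).
\]
\end{theorem}

\noindent{\bf Proof.} By \eqref{ham} we have $U\in\mathcal U_\xi$, and
\eqref{dict} gives its coordinates. Let $u\in\mathcal U_\xi$ have the state
$x$. The pair $(x-X,u-U)$ satisfies \eqref{sys}, and $x-X$ vanishes at $0$ and
at $T$. So \eqref{dual} gives $\E\int_0^TU'R(u-U)\,dt=0$, and therefore
\[
J(u)=J(U)+J(u-U).
\]
By (A3), the last term is positive unless $u=U$ in $\LF$.\qed

\section{Stochastic LQ regulator with a fixed final state}\label{sec:lq}
Let $Q\geq0$ be a bounded measurable deterministic symmetric weight, and
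consider the cost
\[
\widehat J(u)=\E\int_0^T(x'Qx+u'Ru)\,dt,\qquad u\in\mathcal U_\xi .
\]
In~\cite{gashi} this problem is reduced to the previous one by a second Riccati
equation. One equation is enough, as in~\cite{bi}, and our proof applies
directly. We make three changes:
\begin{itemize}
\item add $QX$ to the drift of $Y$ in \eqref{hamG} and \eqref{ham};
\item add $PQP$ to the right-hand side of \eqref{ric};
\item replace $A-LC$ by $A-LC+PQ$ in \eqref{bsde} and \eqref{calP}.
\end{itemize}
Then Theorems~\ref{thm:ham} and~\ref{thm:min} hold, under the same assumptions,
with $\widehat J$ in place of $J$.

Indeed, the drift of $p$ gains the term $PQX+PQPY=PQp$. The equation for $Y$
stays linear after the substitution \eqref{XV}, so \eqref{wp} still holds. The
integrands in \eqref{dual} and \eqref{energy} gain $X'Qx$ and $X_K'QX_K$,
respectively. Both bounds on $P$ remain valid, because $Q\geq0$ and $PQP\geq0$.
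If $P(0)K=0$, then $U_K=0$ and $QX_K=0$, so under (b) we again get $K=0$ from
\eqref{dual}. The other implications are unchanged. For $u\in\mathcal U_\xi$,
the cross term in $\widehat J$ vanishes by \eqref{dual}, which leaves
\[
\widehat J(u)=\widehat J(U)+J(u-U)+\E\int_0^T(x-X)'Q(x-X)\,dt .
\]

\section{Conclusions}
Under (A2) and (A3), the change of variables \eqref{pq} and the duality
relation \eqref{dual} give the energy identity \eqref{energy}. This identity
yields the global solvability of the Riccati equation and, for exactly
controllable systems, the invertibility of $P(0)$. The solution of the
Hamiltonian system and the minimum-energy control then follow in a few lines.
The argument relies on the coefficients being deterministic, since it treats
\eqref{ric} as an ordinary differential equation.

\end{document}
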